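# Data-based system representations with missing inputs and outputs: sharp conditions on the available inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A persistently exciting input guarantees that one noise-free trajectory determines a controllable linear time-invariant system. We seek such a guarantee when input and output samples are missing and nothing is known about the missing inputs. The answer depends on the *surplus* of a time window: the number of available samples of an output minus twice the number of missing input entries. Consider controllable systems of order at most $n$. If windows with a common pattern have surplus at least $2n+1$ for every output, and their available inputs form a matrix of full row rank, then a majority voting algorithm recovers every finite-length behavior. If for some output no window has this surplus, then two different systems of order $n$ can produce the same data, whatever the available inputs. For periodic patterns we find the smallest sufficient order of excitation. When the lag $\ell$ is also known and only outputs are missing, once every $\ell+1$ steps, that order is $n+\ell+2+\lfloor n/\ell\rfloor$. This removes an observability assumption from the recovery guarantee of Alsalti, Markovsky, Lopez and Müller when $n<2\ell$, and corrects its excitation order when $n\ge2\ell$.

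## I. Introduction

Direct data-driven control describes a system through measured trajectories. For controllable linear time-invariant (LTI) systems, it rests on the fundamental lemma [1], which recovers the finite-length behavior from one experiment with a persistently exciting input. Since its hypothesis concerns only the input, it can be enforced before the experiment is run.

For complete data the theory is well developed. Conditions for identifiability are given in [2], [3], and multiple experiments are treated in [4]. Inputs that work for all systems in a class are called universal and are studied in [5], [6].

Less is known when samples are missing. Building on [7], Alsalti et al. [8] compute a kernel representation from complete submatrices of a Hankel matrix. Their main guarantee [8, Thm. 4] covers one pattern: all inputs are available, and the output is lost once every $\ell+1$ steps, where $\ell$ is the lag. It also requires a sample-based observability assumption. The lifting method of [9] allows more missing outputs per period, under an assumption on the eigenvalues. Multirate data are treated by cyclic reformulation in [10] and by rank conditions on joint input/output data in [11].

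Two questions are left open in [8, Sec. VIII]. Which conditions on the *available* inputs guarantee recovery when inputs are missing too? What can be guaranteed for other patterns? We address both for noise-free data, and make the following contributions.

1. We give a rank condition on the available inputs in windows that share an arbitrary pattern of sufficient surplus. Under it, a polynomial-time algorithm recovers any controllable system of order at most $n$, whatever its eigenvalues and the missing inputs (Theorem 1).
2. We show that the required surplus $2n+1$ is necessary for this class, for every pattern (Theorem 2). We then characterize the infinite patterns that admit a guarantee from every starting time (Corollary 1).
3. For every periodic pattern with missing entries, we find the smallest sufficient order of excitation for this class (Theorem 4).
4. In the setting of [8], where the lag is known, we show that the exact order is $n+\ell+2+\lfloor n/\ell\rfloor$ (Theorem 5). The order $n+\ell+3$ stated there suffices if and only if $n<2\ell$.

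Several ingredients come from elsewhere. Separating Markov parameters from a low-rank term due to unmeasured signals is familiar in subspace identification, see, e.g., [12]. Our voting step adapts the decoding idea of Feng and Rao [13]. Lemma 4 is a discrete analogue of the Schoenberg–Whitney interpolation condition [14].

Section II fixes notation, and Section III presents the algorithm and its guarantee. Sections IV and V treat arbitrary and periodic patterns, respectively. Section VI gives examples and Section VII concludes.

## II. Preliminaries

We write $[a,b]$ for an interval of integers, $M^\dagger$ for the pseudoinverse and $\sigma$ for the forward shift. A *system* $\mathscr B$ is the set of trajectories $w=(u,y)$ of

$$\sigma x=Ax+Bu,\qquad y=Cx+Du, \tag{1}$$

where $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$, $m,p\ge1$, and $(A,C)$ is observable. Its *order* is the dimension of $x$ and its *lag* is the observability index. It is *controllable* if $(A,B)$ is. Its trajectories of length $L$ form the subspace $\mathscr B|_L$. Throughout, $n\ge1$ is a bound on the order.

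The Markov parameters are $G_0=D$, $G_k=CA^{k-1}B$ for $k\ge1$, and $G_k=0$ for $k<0$. Two controllable systems coincide if and only if their Markov parameters do. We use the following standard representation.

**Lemma 1.** *Let $\mathscr B$ be controllable of order at most $n$. With inputs stacked above outputs, $\mathscr B|_L=\operatorname{im}P_L$ for every $L\ge1$, where*

$$P_L=\begin{bmatrix}I_{mL}&0\\ [G_{t-s}]_{t,s\in[0,L-1]}&[G_{t+s}]_{t\in[0,L-1],\,s\in[1,n]}\end{bmatrix}. \tag{2}$$

*Proof.* The first block column spans the trajectories with zero initial state. The second spans the free responses, since $G_{t+s}=CA^tA^{s-1}B$ and $[B\ \cdots\ A^{n-1}B]$ has full row rank. ∎

For $L$ larger than the lag, a basis of the left kernel of $P_L$ gives a kernel representation of $\mathscr B$ (cf. [8, Cor. 2]). It is therefore enough to recover Markov parameters.

A *pattern* consists of the set $\mathcal M$ of pairs $(t,i)$ for which $u_i(t)$ is missing and, for each output $j$, the set $S_j$ of times at which $y_j$ is available. A *record* $w^-=(u^-,y^-)$ assigns values to the available entries on a finite interval. It is *consistent* with $\mathscr B$ if it can be completed to a trajectory of $\mathscr B$.

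## III. System representations from the available inputs

### A. Problem formulation

We adapt the notion of universality in [5], [6] to missing data.

**Definition 1.** For a given pattern, the available input $u^-$ is *universal for order $n$* if no record with input part $u^-$ is consistent with two different controllable systems of order at most $n$.

The missing inputs are unrestricted. They may come from a hold device or from feedback, and two competing systems may fill them in differently.

**Example 1.** Let all outputs be available, and let the input be available only at even times, with $u(2k)=r_k$. Consider

$$\mathscr B:\ y(t)=u(t)+u(t-1),\qquad \mathscr B':\ y(t)=u(t)+2u(t-1),$$

both initially at rest. Set $u(2k+1)=2r_k$ in $\mathscr B$ and $u(2k+1)=r_k$ in $\mathscr B'$. With $r_{-1}=0$, both systems produce

$$y(2k)=r_k+2r_{k-1},\qquad y(2k+1)=3r_k.$$

Three quarters of the data are available, yet no $u^-$ is universal for order one.

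Each available output imposes one equation on a pair of competing systems, while each missing input gives the pair two free variables. This motivates the following count.

**Definition 2.** Let $\alpha(I)$ be the number of missing input entries in an interval $I$. The *surplus* of $I$ for output $j$ is

$$c_j(I)=|S_j\cap I|-2\alpha(I). \tag{3}$$

### B. Algorithm for computing the Markov parameters

Take windows of length $d$ that share a pattern. They may overlap or come from different experiments. In this subsection, time is measured from the start of a window, $S_j$ and $\mathcal M$ refer to the common pattern, and $\alpha$ and $c_j$ refer to $[0,d-1]$.

Let $U$ and $Y$ contain the available inputs and outputs, with one column per window. The rows of $U$ are indexed by the set $\mathcal A$ of available pairs $(s,i)$. The rows of $Y$ are indexed by the pairs $(t,j)$ with $t\in S_j$.

Fix the largest index $\kappa$ of a Markov parameter to be computed. We define three matrices with the row indices of $Y$ and column indices $(s,i)\in[-\kappa,d-1]\times[1,m]$:

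- $\Phi$ equals $YU^\dagger$ on the columns in $\mathcal A$ and is zero elsewhere;
- $\mathcal T$ has the entries $(G_{t-s})_{ji}$;
- $E=\Phi-\mathcal T$.

Subscripts $\mathcal A$ and $\mathcal M$ select columns. Let $\mathcal O$ have the rows $C_jA^t$, $t\in S_j$, where $C_j$ is row $j$ of $C$. Put $W=[\,\mathcal O\ \ \mathcal T_{\mathcal M}\,]$.

**Lemma 2.** *Let $\mathscr B$ have order at most $n$. Every column of $\mathcal T$ with index outside $\mathcal A$ lies in $\operatorname{im}W$. If the windows are consistent with $\mathscr B$ and $U$ has full row rank, then $\operatorname{im}E\subseteq\operatorname{im}W$, and hence $\operatorname{rank}E\le n+\alpha$.*

*Proof.* The columns indexed by $\mathcal M$ belong to $W$. For $s<0$, column $(s,i)$ of $\mathcal T$ is column $i$ of $\mathcal OA^{-s-1}B$. This proves the first claim. It also covers the columns of $E$ outside $\mathcal A$, where $E=-\mathcal T$.

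Let $X$ and $U_{\mathcal M}$ contain the initial states and the missing inputs of the windows. Then $Y=\mathcal OX+\mathcal T_{\mathcal M}U_{\mathcal M}+\mathcal T_{\mathcal A}U$. Since $UU^\dagger=I$,

$$E_{\mathcal A}=\mathcal OXU^\dagger+\mathcal T_{\mathcal M}U_{\mathcal M}U^\dagger. \qquad ∎$$

Thus $\Phi$ is a known matrix that differs from $\mathcal T$ by an error of low rank. We remove this error one diagonal at a time.

Suppose that $G_0,\dots,G_{k-1}$ are known, and fix $j$, $i$ and $t\in S_j$. Call the rows with time less than $t$ *earlier*, and the columns with time greater than $t-k$ *later*. Consider the submatrix

$$\begin{bmatrix}f&F\\ \gamma&\rho\end{bmatrix} \tag{4}$$

of $E$. Its rows are the earlier rows followed by row $(t,j)$. Its columns are column $(t-k,i)$ followed by the later columns.

The blocks $f$, $F$ and $\rho$ involve only Markov parameters of index less than $k$, so they are known. The remaining entry is

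$$\gamma=\Phi_{(t,j),(t-k,i)}-(G_k)_{ji}.$$

Algorithm 1 predicts $\gamma$ by $\rho F^\dagger f$. An empty matrix has image $\{0\}$, and a product through an empty index set is zero.

> **Algorithm 1: Computing Markov parameters by voting**
>
> **Input:** $U$, $Y$, their pattern, and integers $\kappa,h\ge0$.
>
> 1. Form $\Phi$.
> 2. For $k=0,\dots,\kappa$ in turn, and for each $(j,i)$:
>    - For each $t\in S_j$ with $t\ge h$, form $f,F,\rho$ as in (4).
>    - If $f\in\operatorname{im}F$ and $\rho^\top\in\operatorname{im}F^\top$, then $t$ votes for $\Phi_{(t,j),(t-k,i)}-\rho F^\dagger f$. Otherwise $t$ abstains.
>    - Set $(G_k)_{ji}$ to the value with the most votes.
>
> **Output:** $G_0,\dots,G_\kappa$.

After Step 1, the algorithm computes at most $pmd(\kappa+1)$ pseudoinverses of matrices of size at most $pd\times m(d+\kappa)$. Its arithmetic cost is therefore polynomial.

**Theorem 1.** *Let windows with a common pattern be consistent with a system $\mathscr B$ of order at most $n$, and let $U$ have full row rank. Suppose that one of the following holds.*

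*(a) $c_j\ge2n+1$ for all $j$, and $h=0$.*

*(b) The lag of $\mathscr B$ is at most $\ell$, all outputs are available at the first $\ell$ times of the window, $c_j\ge n+\ell+1$ for all $j$, and $h=\ell$.*

*Then, for every $\kappa$, Algorithm 1 returns the Markov parameters $G_0,\dots,G_\kappa$ of $\mathscr B$. If $\mathscr B$ is controllable, then (2) with $\kappa=L+n-1$ gives $\mathscr B|_L$ for any $L\ge1$.*

*Proof.* We argue by induction on $k$. Fix $(j,i)$, and let $\mathcal S=\{t\in S_j:t\ge h\}$. Define two subsets of $\mathcal S$:

- $t\in\mathcal R$ if row $(t,j)$ of $E$ is not in the span of the earlier rows of $E$;
- $t\in\mathcal C$ if column $(t-k,i)$ of $E$ is not in the span of the later columns of $E$.

We first show that

$$|\mathcal R|+|\mathcal C|<|\mathcal S|. \tag{5}$$

The columns associated with $\mathcal C$ are linearly independent, so $|\mathcal C|\le n+\alpha$ by Lemma 2. Likewise $|\mathcal R|\le n+\alpha$. In case (a), $|\mathcal S|=c_j+2\alpha>2(n+\alpha)$, which gives (5).

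In case (b), let $n_0$ be the order of $\mathscr B$. By Lemma 2, every linear relation among rows of $W$ also holds among the rows of $E$. Hence the rows $(t,j)$ of $W$ with $t\in\mathcal R$ are linearly independent modulo the rows with time less than $\ell$. The latter rows have rank at least $n_0$, by the bound on the lag. Since $W$ has $n_0+\alpha$ columns, $|\mathcal R|\le\alpha$. Now $|\mathcal S|=c_j+2\alpha-\ell>n+2\alpha$, which again gives (5).

Next we count votes. If $t\notin\mathcal R$, then $[\gamma\ \ \rho]=\xi[f\ \ F]$ for some row vector $\xi$. If such a $t$ votes, then $FF^\dagger f=f$, and so

$$\rho F^\dagger f=\xi FF^\dagger f=\xi f=\gamma.$$

Its vote is correct. If $t\notin\mathcal C$, then $f=F\eta$ and $\gamma=\rho\eta$ for some $\eta$. If such a $t$ votes, then $\rho F^\dagger F=\rho$, so $\rho F^\dagger f=\gamma$ and its vote is also correct.

Wrong votes therefore come only from $\mathcal R\cap\mathcal C$. Every $t\notin\mathcal R\cup\mathcal C$ satisfies both voting conditions and votes correctly. By (5), the number of correct votes is at least

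$$|\mathcal S|-|\mathcal R|-|\mathcal C|+|\mathcal R\cap\mathcal C|>|\mathcal R\cap\mathcal C|.$$

The correct value wins. The last claim follows from Lemma 1. ∎

**Remark 1.** The result of the algorithm depends only on the record, so in case (a) the available input is universal for order $n$. Each output alone defines a system of order at most $n$. Case (a) can thus be applied to the outputs separately, with different windows for each.

**Remark 2.** For complete data, case (b) asks for excitation of order $n+\ell+1$. This is the order required in [1] to obtain $\mathscr B|_{\ell+1}$.

## IV. Arbitrary patterns of missing data

### A. Necessity of the surplus condition

We now show that the number $2n+1$ cannot be lowered for any pattern. Fix an output $j$. For a coefficient vector $\theta=(a_k,b_{i,k})$ with $a_0\ne0$, let $\mathscr B_\theta$ be the system in which

$$\sum_{k=0}^n a_k\,y_j(t-k)=\sum_{i=1}^m\sum_{k=0}^n b_{i,k}\,u_i(t-k) \tag{6}$$

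and all other outputs are zero. We realize it in observer canonical form. It has order $n$, and it is controllable whenever $\sum_k a_kz^{n-k}$ and $\sum_k b_{1,k}z^{n-k}$ are coprime.

**Theorem 2.** *Consider a pattern on $[0,T-1]$ and an output $j$ with $c_j(I)\le2n$ for every interval $I\subseteq[0,T-1]$. For almost all $(\theta,\theta')$, the systems $\mathscr B_\theta$ and $\mathscr B_{\theta'}$ are controllable and different, and every $u^-$ is the input part of a record consistent with both. In particular, no $u^-$ is universal for order $n$.*

*Proof.* See the Appendix. ∎

For $p=1$, the ambiguity of Example 1 thus affects almost every pair of systems of order $n$.

### B. Windows without a common pattern

Theorem 1 needs a pattern that recurs. Without recurrence, a dimension count still gives uniqueness for almost every available input.

**Theorem 3.** *Consider a pattern on $[0,T-1]$. Suppose that for each $j$ there are pairwise disjoint intervals $I_1,I_2,\dots$ with*

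$$\sum_r\big(c_j(I_r)-2n\big)>2(mn+m+n). \tag{7}$$

*Then almost every $u^-$ is universal for order $n$.*

*Proof.* If two controllable systems differ, then their Markov parameters differ in some row $j$. Keep only output $j$, and realize the two resulting systems in observer canonical form, with orders $n_1,n_2\le n$. The pair is described by a vector $\vartheta$ of at most $2(mn+m+n)$ parameters. There are finitely many triples $(j,n_1,n_2)$, so we may fix one.

For $\vartheta$ with different Markov parameters, let $\mathcal L_\vartheta$ be the subspace of available inputs for which the two systems can produce the same available outputs. We claim that its codimension is at least the left side of (7).

For the window $I_r$ and large $\kappa$, form the matrices $W,\mathcal T$ and $W',\mathcal T'$ of the two systems. The left kernel of $[W\ \ W']$ has dimension at least $c_j(I_r)-2n$. Each $z$ in it gives a constraint

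$$z(\mathcal T_{\mathcal A}-\mathcal T'_{\mathcal A})\,u^-|_{I_r}=0$$

on $\mathcal L_\vartheta$.

Suppose that $z\ne0$ gives the trivial constraint. Then $z(\mathcal T-\mathcal T')=0$ by the first part of Lemma 2. Let $k$ be the least index with $G_k\ne G'_k$, and let these row vectors differ in entry $i$. Let $t$ be the last time with $z_t\ne0$. Entry $(t-k,i)$ of $z(\mathcal T-\mathcal T')$ equals $z_t(G_k-G'_k)_i\ne0$, a contradiction. So $I_r$ gives at least $c_j(I_r)-2n$ independent constraints. Disjoint intervals involve disjoint variables, and the claim follows.

The set $\{(\vartheta,u^-):u^-\in\mathcal L_\vartheta\}$ is semialgebraic. Its dimension is at most the number of parameters plus the largest fiber dimension, and projection does not increase dimension [15, Ch. 4]. By (7), its projection onto $u^-$ has positive codimension, and hence measure zero. ∎

**Corollary 1.** *For a pattern on $\{0,1,\dots\}$, the following are equivalent.*

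*(i) For each $j$, there are infinitely many pairwise disjoint intervals $I$ with $c_j(I)\ge2n+1$.*

*(ii) For every $t_0$, some finite interval starting at $t_0$ admits an available input that is universal for order $n$.*

*Proof.* Under (i), each of the intervals contributes at least one to (7), and all but finitely many lie after $t_0$. Theorem 3 gives (ii). Under (ii), Theorem 2 shows that for every $j$ and $t_0$ there is an interval in $[t_0,\infty)$ with surplus at least $2n+1$. This gives (i). ∎

## V. Periodically missing inputs and outputs

Let the pattern have period $N$. In each period, $\bar\alpha$ input entries and $\bar\beta_j$ samples of output $j$ are missing. Let $U_d$ have as columns the available inputs of the windows $[kN,kN+d-1]$, $k=0,1,\dots$, that lie in the record. We call $u^-$ *exciting of order $d$* if $U_d$ has full row rank. For complete inputs and $N=\ell+1$, this is the excitation condition of [8].

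To prove that an order is insufficient, we need to join ambiguous windows into one trajectory.

**Lemma 3.** *Let $\sigma\xi=M\xi+gv$ be a controllable single-input system with $r$ states. Suppose that the eigenvalues of $M$ are nonzero and have distinct $N$th powers. Then any state can be steered to any other in $rN$ steps, by an input that vanishes outside a prescribed residue class modulo $N$.*

*Proof.* The admissible inputs act on the final state through the vectors $M^{q+kN}g$, $k\in[0,r-1]$, for some $q\ge0$. In an eigenbasis, all entries of $M^qg$ are nonzero. These vectors therefore form a nonsingular diagonal matrix times a nonsingular Vandermonde matrix. ∎

### A. General periodic patterns

**Theorem 4.** *Consider a periodic pattern with at least one missing entry per period. The following are equivalent.*

*(i) Every available input, of any length, that is exciting of order $d$ is universal for order $n$.*

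*(ii) For each $j$, some interval $I_j\subseteq[0,d-1]$ has $c_j(I_j)\ge2n+1$.*

*Under (ii), Algorithm 1, applied to each output, recovers any controllable system of order at most $n$ from a record with such an input.*

*Proof.* Assume (ii). The windows $kN+I_j$ share a pattern, and their input matrix consists of rows of $U_d$. Theorem 1(a) and Remark 1 give (i) and the last claim.

Suppose that (ii) fails for output $j$. We may assume that $\bar\alpha+\bar\beta_j\ge1$. Indeed, otherwise $d\le2n$, so (ii) fails for every output, and we choose one with missing samples. If $\bar\alpha\ge1$, let $i$ be an input with missing samples. Otherwise let $i=1$.

Take a pair from Theorem 2 with $T=d$. Let $b/a$ and $b'/a'$ be its transfer functions from $u_i$ to $y_j$, and put $\chi=ba'-b'a$. For coprime $a,a'$, the linear map $(b,b')\mapsto\chi$ is onto the polynomials of degree at most $2n$. Since almost every pair is allowed, we may thus assume that:

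- $a,a',b,b'$ are pairwise coprime;
- $\chi$ has $2n$ nonzero roots with distinct $N$th powers.

Run the two systems side by side, with joint state $\xi\in\mathbb R^{2n}$ and with all inputs except the $i$th set to zero. Put $e=y_j-y_j'$ and $v=u_i-u_i'$. Since $\deg\chi=2n$, the feedthrough from $u_i$ to $e$ is nonzero, and we can solve for $u_i(t)$ in terms of $\xi(t),e(t),v(t)$. This gives a system with state $\xi$, input $(e,v)$, output $u_i$ and transfer matrix

$$\begin{bmatrix}aa'/\chi&-ab'/\chi\end{bmatrix}.$$

Both fractions are reduced and have degree $2n$. The system is therefore controllable from $e$ alone and from $v$ alone, and its eigenvalues are the roots of $\chi$.

By Lemma 3, we can steer $\xi$ anywhere while all available entries of the two trajectories agree. If $\bar\alpha\ge1$, we keep $e=0$ and use $v$ at times when $u_i$ is missing. Otherwise, we keep $v=0$ and use $e$ at times when $y_j$ is missing.

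For each unit vector of available inputs on $[0,d-1]$, Theorem 2 gives a pair of trajectories whose available entries agree. Run the first pair and continue with $e=v=0$ to a multiple of $N$. Then steer to the initial state of the next pair, and repeat. The resulting record is consistent with both systems, and $U_d$ contains every unit vector as a column. Hence (i) fails. ∎

**Corollary 2.** *A pattern of period $N$ admits universal inputs for every order if and only if*

$$\delta:=N-2\bar\alpha-\max_j\bar\beta_j>0. \tag{8}$$

*If $\delta>0$, excitation of order $N\lceil(2n+1)/\delta\rceil$ suffices for order $n$. If $\delta\le0$ and $2n\ge N-1$, no available input is universal for order $n$.*

*Proof.* An interval of $k$ periods has surplus at least $k\delta$ for each output, so Theorem 1(a) applies when $\delta>0$. Exciting inputs exist, as unit vectors can be placed in disjoint windows.

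If $\delta\le0$, choose $j$ with the largest $\bar\beta_j$. Any interval splits into full periods and at most $N-1$ further times, so its surplus is at most $N-1$. Theorem 2 applies. ∎

### B. Outputs missing with period $\ell+1$

We turn to the setting of [8, Sec. V]. All inputs are available, and the output vector is missing exactly at the times $t\equiv\ell \pmod{\ell+1}$.

For controllable systems of order $n$ and lag $\ell$, [8, Thm. 4] states recovery under excitation of order $n+\ell+3$. It assumes that $\operatorname{rank}C<n$ and that

$$\operatorname{rank}\begin{bmatrix}C^\top&\cdots&(CA^{\ell-2})^\top&(CA^{\ell+1})^\top\end{bmatrix}=n. \tag{9}$$

The next theorem needs neither assumption and gives the exact order.

**Theorem 5.** *Consider this pattern, let $1\le\ell\le n\le p\ell$, and put*

$$d^*=n+\ell+2+\lfloor n/\ell\rfloor.$$

*(i) If the input is exciting of order $d^*$, then Algorithm 1 with $h=\ell$ and (2) recover $\mathscr B|_L$, for every $L$ and every controllable system $\mathscr B$ of order at most $n$ and lag at most $\ell$.*

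*(ii) There are two different controllable systems of order $n$ and lag $\ell$, both satisfying (9), and a record consistent with both whose input is exciting of order $d^*-1$.*

*Proof.* The available output times are $k+\lfloor k/\ell\rfloor$, $k\ge0$. Hence $[0,d^*-1]$ contains $n+\ell+1$ of them, including $0,\dots,\ell-1$. Theorem 1(b) gives (i).

For (ii), choose distinct $\lambda_1,\dots,\lambda_{n+\ell}\in(0,1)$ and consider the modes $\sigma x_r=\lambda_rx_r+u_1$. By Descartes' rule of signs, every square submatrix of $[\lambda_r^t]_{t\ge0,\,r}$ is nonsingular.

Partition the indices into sets $K_1,K_1'$ of size $\ell$ and sets $K_2,\dots,K_p$ of size at most $\ell$. Define

$$y_1=u_1-\sum_{r\notin K_1'}x_r,\qquad y_1'=\sum_{r\in K_1'}x_r,\qquad y_j=y_j'=\sum_{r\in K_j}x_r\quad(j\ge2).$$

Let $\mathscr B$ have output $y$ and the states outside $K_1'$. Let $\mathscr B'$ have output $y'$ and the states outside $K_1$. Both have $n$ states and are controllable, and their feedthrough terms differ.

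After adding $y_2,\dots,y_p$ to $y_1$ in $\mathscr B$, each output of either system involves only its own group of modes. The largest group has size $\ell$. Thus both systems are observable with lag $\ell$, and any $\ell$ blocks $CA^t$ with distinct exponents have joint rank $n$. In particular, (9) holds.

The outputs differ only through $e=y_1-y_1'=u_1-\mathbf 1^\top x$, where $\mathbf 1$ is the vector of ones. The interval $[0,d^*-2]$ contains exactly $n+\ell$ available output times. For any input on this interval, the nonsingularity above gives an $x(0)\in\mathbb R^{n+\ell}$ for which $e$ vanishes at all of them.

Substituting $u_1=e+\mathbf 1^\top x$ gives

$$\sigma x=\big(\operatorname{diag}(\lambda_r)+\mathbf 1\mathbf 1^\top\big)x+\mathbf 1e.$$

This single-input system is controllable, because state feedback preserves controllability. Its state matrix is also symmetric and positive definite, so its eigenvalues are simple and positive. By Lemma 3, we can steer $x$ anywhere using $e$ only at missing times. Joining windows as in the proof of Theorem 4 gives the required record. ∎

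**Remark 3.** For $n<2\ell$, which includes all single-output systems, $d^*=n+\ell+3$. Recovery then holds under the excitation condition of [8], without (9) and also for $\ell=1$.

For $n\ge2\ell$, that condition is insufficient. For instance, take $(m,p,n,\ell)=(1,2,4,2)$. Both systems in Theorem 5(ii) have $\operatorname{rank}C=2$, and $d^*-1=9=n+\ell+3$. Both satisfy all hypotheses of [8, Thm. 4] with the same record, so no algorithm can achieve its conclusion. The gap is in the proof of [8, Lem. 3]. It applies [4, Thm. 2], which concerns all shifts of the data, to a matrix containing only shifts by multiples of $\ell+1$.

## VI. Examples

### A. Voting with a missing input

Let $y(t)=u(t)+u(t-1)$, so that $n=1$. Take windows of length five in which only $u(2)$ is missing. The surplus is $5-2=2n+1$.

Suppose that, unknown to the user, the initial states are zero and $u(2)=u(1)$. Four experiments with $U=I_4$ give, on the columns $s=0,\dots,4$,

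$$\Phi=\begin{bmatrix}1&0&0&0&0\\1&1&0&0&0\\0&2&0&0&0\\0&1&0&1&0\\0&0&0&1&1\end{bmatrix}.$$

Table I lists the votes, with a dash for an abstention. Two votes are wrong, and each is outvoted.

**Table I. Votes in Algorithm 1**

| | $t=0$ | $t=1$ | $t=2$ | $t=3$ | $t=4$ | Result |
|---|---|---|---|---|---|---|
| $G_0$ | 1 | 1 | 0 | 1 | 1 | 1 |
| $G_1$ | 0 | 1 | – | – | 1 | 1 |
| $G_2$ | – | – | – | 0 | – | 0 |

### B. Excitation orders for periodic patterns

Table II follows from Theorems 2 and 4 by evaluating (3).

**Table II. Smallest sufficient excitation order for $m=p=1$ and order at most $n$**

| Missing entries | Order |
|---|---|
| $y(t)$ unless $t\equiv0 \pmod N$, with $N\ge2$ | $2nN+1$ |
| $u(t)$ for odd $t$ | no universal input |
| $u(t)$ for $t\equiv2 \pmod 3$ | $6n-1$ |
| $u(t)$ and $y(t)$ for $t\equiv2 \pmod 3$ | no universal input |
| $u(t)$ and $y(t)$ for $t\equiv3 \pmod 4$ | $8n-5$ |

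## VII. Discussion and Conclusions

For controllable systems of order at most $n$, a guarantee based only on the available inputs requires windows of surplus $2n+1$ for every output. If the pattern of such a window recurs, a rank condition suffices and majority voting recovers the system. In this count, a missing input costs twice as much as a missing output. For periodic patterns the count gives the exact excitation order.

The impossibility results concern guarantees for a whole class of systems and for arbitrary missing inputs. A particular multi-output system, or a record whose missing inputs are known to be exciting, may be identifiable from fewer samples. Theorem 3 gives uniqueness without an efficient algorithm, and we do not claim that its constant is optimal. Finally, Algorithm 1 makes exact rank decisions, and a version with error bounds for noisy data remains to be developed.

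## Appendix: Proof of Theorem 2

Write $y=y_j$ and $S=S_j$. Consider (6) for $t\in[0,T-1]$, with $u(t)=0$ for $t<0$ and with all available inputs zero. Its solutions, restricted to $[0,T-1]$, are trajectories of $\mathscr B_\theta$. Their outputs have the form $V_\theta\zeta$, where $\zeta$ collects $y(-n),\dots,y(-1)$ and the missing inputs. The entries of $V_\theta$ are rational in $\theta$.

For a matrix $Z$ with rows indexed by time, let $Z[J]$ consist of the rows in $J$. Call $J\subseteq[0,T-1]$ *light* if

$$|J\cap I|\le n+\alpha(I)\quad\text{for every interval }I\subseteq[0,T-1].$$

**Lemma 4.** *There is a $\theta$ such that, for all $J$, the matrix $V_\theta[J]$ has full row rank if and only if $J$ is light.*

*Proof.* On an interval $I$, the output is determined by the state at the start of $I$ and by $\alpha(I)$ missing inputs. So $\operatorname{rank}V_\theta[I]\le n+\alpha(I)$, which proves necessity for every $\theta$.

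Let $J$ be light, and prescribe $y$ on $J$. Then (6) is a system of $T$ linear equations. Its unknowns are $y(s)$ for $s\in[-n,T-1]\setminus J$, labeled $(s,0)$, and $u_i(s)$ for $(s,i)\in\mathcal M$. Equation $t$ involves the unknowns with $s\in[t-n,t]$. It suffices to make the coefficient matrix have full row rank.

We first match each equation to a different unknown that it involves. For any set of equations, the union of their intervals $[t-n,t]$ splits into disjoint maximal intervals $[t_1-n,t_2]$. At most $t_2-t_1+1$ equations contribute to such an interval. With $I=[\max(t_1-n,0),t_2]$, the number of unknowns in it is

$$(t_2-t_1+1+n)-|J\cap I|+\alpha(I)\ge t_2-t_1+1.$$

Hall's marriage theorem gives a matching. Keep only the $T$ matched columns.

For $\varepsilon>0$, choose

$$a_k=\varepsilon^{k^2},\qquad b_{i,k}=\varepsilon^{(k+i/(m+1))^2}.$$

Give unknown $(s,i)$ the position $\pi=s-i/(m+1)$. These positions are distinct, and $\pi<\pi'$ implies $s\le s'$. The coefficient of this unknown in equation $t$ is $\pm\varepsilon^{(t-\pi)^2}$ if $0\le t-s\le n$, and zero otherwise.

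The nonzero terms of the determinant correspond to matchings. Suppose that a matching pairs $t$ with $\pi'$ and $t'$ with $\pi$, where $t<t'$ and $\pi<\pi'$. Then

$$s\le s'\le t<t'\le s+n\le s'+n,$$

so exchanging the partners gives another matching. The exchange lowers the exponent of $\varepsilon$ by $2(t'-t)(\pi'-\pi)>0$.

The order-preserving matching is therefore the unique term of least exponent, and the determinant is nonzero for small $\varepsilon$. As there are finitely many sets $J$, one $\varepsilon$ serves for all. ∎

Fix $\theta$ from Lemma 4, and assume $S\ne\emptyset$, since otherwise no outputs need to agree. We construct a second system so that the two together interpolate all of $S$.

*Step 1: splitting $S$.* By hypothesis, $|S\cap I|\le2(n+\alpha(I))$ for every $I$. Assigning the elements of $S$, in increasing order, alternately to two sets therefore gives two light sets. With $k=\lceil|S|/2\rceil$, it follows that

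$$\mathcal F=\{J\subseteq S:\ |J|=k,\ J\text{ and }S\setminus J\text{ are light}\}$$

is nonempty.

*Step 2: a unique extremal splitting.* Put $\varphi_J(t)=|J\cap[0,t]|$. The functions $\varphi_J$ with $J\in\mathcal F$ are exactly the integer functions $\varphi$ on $[-1,T-1]$ that satisfy

$$\varphi(-1)=0,\qquad\varphi(T-1)=k,\qquad0\le\varphi(t)-\varphi(t-1)\le|S\cap\{t\}|,$$

and, for every $I=[s,t]$,

$$|S\cap I|-n-\alpha(I)\le\varphi(t)-\varphi(s-1)\le n+\alpha(I).$$

Each inequality has the form $\varphi(t)\le\varphi(t')+\text{const}$, so it is preserved under pointwise maxima. Hence some $J^*\in\mathcal F$ has the pointwise largest $\varphi_J$. Since

$$\sum_{t\in J}t=kT-\sum_{t=0}^{T-1}\varphi_J(t),$$

the set $J^*$ is the unique minimizer of $\sum_{t\in J}t$ over $\mathcal F$.

*Step 3: the second system.* For $\mu\ne0$, let $\theta_\mu=(\mu^ra_r,\mu^rb_{i,r})$. Multiplication by $\mu^t$ maps the solutions of (6) for $\theta$ bijectively onto those for $\theta_\mu$. Thus

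$$\operatorname{im}V_{\theta_\mu}[S]=\Delta_\mu\operatorname{im}V_\theta[S],\qquad\Delta_\mu=\operatorname{diag}(\mu^t)_{t\in S}.$$

By Lemma 4, there are matrices $Z$ and $Z'$, with $k$ and $|S|-k$ columns taken from $V_\theta[S]$, such that $Z[J^*]$ and $Z'[S\setminus J^*]$ are nonsingular. Laplace expansion gives

$$\det[\,\Delta_\mu Z\ \ Z'\,]=\sum_{J\subseteq S,\ |J|=k}\pm\,\mu^{\sum_{t\in J}t}\,\det Z[J]\,\det Z'[S\setminus J].$$

By Lemma 4, only sets $J\in\mathcal F$ contribute. By Step 2, the nonzero term of $J^*$ is the only one of its degree. The determinant is therefore nonzero for some $\mu\ne0$.

*Step 4: conclusion.* We have shown that

$$\operatorname{rank}\big[\,V_\theta[S]\ \ V_{\theta'}[S]\,\big]=|S| \tag{10}$$

for one pair $(\theta,\theta')$. The minors of this matrix are rational functions, so (10) holds for almost all pairs. Almost all pairs also define different controllable systems.

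Take such a pair and any $u^-$. Apply $u^-$ to both systems, with zero initial conditions and zero missing inputs. By (10), the difference of the two outputs on $S$ can be cancelled by changing the initial conditions and the missing inputs. All other outputs are zero in both systems. The two trajectories then give the same record, and its input part is $u^-$. ∎
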